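# Which Kanzow–Kleinmichel Parameters Make Least Change Secant Methods Locally Convergent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least change secant update methods for complementarity problems can be built on any Kanzow–Kleinmichel function $\varphi_\lambda$, $0<\lambda<4$. For updates in the Frobenius norm, we classify the possible sets of parameters for which these methods converge to a given solution from all nearby initial points and matrices. For linear problems, the sets that occur are exactly the finite unions of open intervals. For $C^\infty$ problems, they are exactly the open subsets of $(0,4)$. Every open subset already occurs in ten variables, at the unique global minimizer of a function on the nonnegative orthant, with a fixed Hessian that has one negative eigenvalue. For monotone problems, only the empty set and $(0,4)$ occur. The same classification holds for BD-regularity of the reformulated system.

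**Key words:** nonlinear complementarity problems; Kanzow–Kleinmichel function; BD-regularity; least change secant update methods; degenerate solutions; local convergence

**¿Para qué parámetros de Kanzow–Kleinmichel convergen localmente los métodos secantes de cambio mínimo?**

**Resumen**

Clasificamos los conjuntos de parámetros para los cuales los métodos secantes de cambio mínimo, con la norma de Frobenius, convergen localmente a una solución dada. Son las uniones finitas de intervalos abiertos en el caso lineal, y todos los abiertos de $(0,4)$ en el caso $C^\infty$.

**Palabras clave:** complementariedad no lineal; BD-regularidad; convergencia local

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

It is called linear when $F$ is affine. Problem (1) models equilibria in engineering and economics [1]. When $F=\nabla f$, it is the optimality system for minimizing $f$ on the nonnegative orthant.

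Kanzow and Kleinmichel [2] introduced the functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad 0<\lambda<4,$$

which vanish exactly when $a\ge0$, $b\ge0$ and $ab=0$. The value $\lambda=2$ gives the Fischer–Burmeister function [3]. For every $\lambda$, problem (1) is equivalent to the nonsmooth system

$$\Phi_\lambda(x)=0,\qquad [\Phi_\lambda(x)]_i=\varphi_\lambda(x_i,F_i(x)). \tag{2}$$

Arenas, Martínez and Pérez [4] solve (2) by a family of least change secant update methods. Their theory assumes that certain limiting Jacobians of $\Phi_\lambda$ are nonsingular. In their experiments, $\lambda$ is selected by scanning a grid of step $10^{-3}$. All the systems (2) have the same solutions, but their limiting Jacobians differ. This raises a question: *for a fixed problem and solution, what can the set of parameters that give local convergence look like?*

The standard hypothesis for Newton-type methods is BD-regularity, that is, nonsingularity of all limiting Jacobians at the solution [5], [6]. At a strongly regular solution it holds for every $\lambda$ [2]; see also [7] for $\lambda=2$. The closest earlier work on its dependence on the complementarity function is by Izmailov and Kurennoy [8]. They compare two functions, the minimum and the Fischer–Burmeister function, and show that even nonsingularity of Clarke's Jacobian for the first does not imply BD-regularity for the second. To our knowledge, the published literature does not describe the set of BD-regular values of $\lambda$.

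In this work we determine all such sets. They are open, and for affine $F$ they have finitely many components. We prove that there are no other restrictions. For instance, there is a linear problem in 15 variables for which the Fischer–Burmeister function is the only member of the class that fails. There is also a smooth minimization problem for which the good parameters form the complement of a Cantor set.

In Section 2 we define the admissible parameters and prove the restrictions on them. Section 3 shows that they are exactly the parameters that give local convergence. Sections 4 and 5 contain the main results, for linear and for smooth problems. Section 6 gives examples, and Section 7 gives conclusions and open questions.

## 2 Reformulation of the NCP and admissible parameters

Throughout, $x^*$ solves (1), $M=F'(x^*)$, and $\beta=\{i:x_i^*=F_i(x^*)=0\}$ is the set of degenerate indices. We use the Euclidean norm for vectors and the Frobenius norm for matrices.

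We first express the direction of $\nabla\varphi_\lambda$ by one number. For $(a,b)\ne0$ put

$$\kappa=\lambda/4,\qquad \delta=b-a,\qquad \sigma=a+b,\qquad R=\sqrt{(1-\kappa)\delta^2+\kappa\sigma^2},$$

so that $\varphi_\lambda=R-\sigma$. Define

$$\tau_\kappa(\delta,\sigma)=\frac{(1-\kappa)\delta}{R-\kappa\sigma}=\frac{\delta\,(R+\kappa\sigma)}{\delta^2+\kappa\sigma^2},\qquad T_\kappa(s)=\tau_\kappa(1,s). \tag{3}$$

The two fractions agree because $R^2-\kappa^2\sigma^2=(1-\kappa)(\delta^2+\kappa\sigma^2)$. The function $\tau_\kappa$ is smooth off the origin, positively homogeneous of degree zero, and odd in $\delta$.

**Lemma 2.1.** *Let $0<\kappa<1$ and $\tau=\tau_\kappa(\delta,\sigma)$.*

*(a) $\nabla\varphi_\lambda(a,b)=-\omega\,(1+\tau,\,1-\tau)$, with $1-\sqrt\kappa\le\omega\le1+\sqrt\kappa$.*

*(b) $T_\kappa$ is strictly increasing on $(-\infty,1]$ and strictly decreasing on $[1,\infty)$. Moreover, $T_\kappa(1)=1$ and $T_\kappa(s)\to0$ as $|s|\to\infty$.*

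*(c) $|\tau|\le1$, and $\tau$ has the sign of $\delta$. We have $\tau=1$ exactly when $a=0<b$, and $\tau=-1$ exactly when $b=0<a$.*

*(d) For every real $s$,*

$$\tau_\kappa(1,s)+\tau_\kappa(-1,-s)=T_\kappa(s)-T_\kappa(-s)=\frac{2\kappa s}{1+\kappa s^2}.$$

*Proof.* Differentiating $R-\sigma$ gives (a) with $\omega=1-\kappa\sigma/R$, and $\kappa|\sigma|\le\sqrt\kappa R$. For $(\delta,\sigma)=(1,s)$, the denominator $R-\kappa s$ has derivative $\kappa(s/R-1)$, which has the sign of $s-1$. This denominator equals $1-\kappa$ at $s=1$ and is at least $(\sqrt\kappa-\kappa)|s|$. This proves (b). Part (c) follows by homogeneity and oddness, and (d) follows from the second fraction in (3). $\square$

Let $\mathcal D$ be the set of points at which all the pairs $(x_i,F_i(x))$ are nonzero. It is open and dense, and for every $\lambda$ it is the set where $\Phi_\lambda$ is differentiable. Indeed, if the $i$th pair vanishes at $x$, then $R$ has a kink there along the $i$th coordinate direction. For $x\in\mathcal D$, let $\tau_i(x)$ be the value of (3) at the $i$th pair.

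Normalize the $n$ pairs to unit length, and let $\Theta$ be the set of their joint limits as $x\to x^*$ in $\mathcal D$. The set $\Theta$ is compact and does not depend on $\lambda$. By Lemma 2.1(a), the limits of $\Phi_\lambda'(x)$ as $x\to x^*$ are the matrices $-\operatorname{diag}(\omega)N(\tau)$, where

$$N(\tau)=\operatorname{diag}(1+\tau_i)+\operatorname{diag}(1-\tau_i)\,M$$

and $\omega,\tau$ are evaluated at a point of $\Theta$. These matrices form the B-subdifferential $\partial_B\Phi_\lambda(x^*)$.

**Definition 2.1.** The parameter $\lambda\in(0,4)$ is *admissible* if every matrix in $\partial_B\Phi_\lambda(x^*)$ is nonsingular. We write $\Lambda(F)$ for the set of admissible parameters. We write $\Lambda_0(F)$ for the corresponding set of the linearization $F(x^*)+M(x-x^*)$.

The set $\mathcal Z_*$ of [4] consists of the limits of $\Phi'_\lambda(x^*+tz)$ as $t\downarrow0$, where $z_i\neq0$ for $i\in\beta$. Its closure is the B-subdifferential for the linearization. Hence $\Lambda(F)\subseteq\Lambda_0(F)$. Also, $\Lambda_0(F)$ is the set of parameters for which the matrices of $\mathcal Z_*$ have uniformly bounded inverses. This is the hypothesis used in [4, H3 and (16)].

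On $\Theta$ we have $\tau_i=-1$ if $x_i^*>0$, and $\tau_i=1$ if $F_i(x^*)>0$. Thus $N(\tau)v=0$ means that $(Mv)_i=0$ for the former indices, $v_i=0$ for the latter, and

$$2v_i+(1-\tau_i)\big((Mv)_i-v_i\big)=0,\qquad i\in\beta. \tag{4}$$

Suppose that $g$ is a continuous function of $(\tau_i)_{i\in\beta}$ that vanishes exactly when this system has a nonzero solution. By compactness,

$$\lambda\in\Lambda(F)\iff \liminf_{\mathcal D\ni x\to x^*}|g(\tau(x))|>0. \tag{5}$$

**Proposition 2.1.** *(a) $\Lambda(F)$ is open.*

*(b) If $F$ is polynomial, then $\Lambda(F)$ is a finite union of open intervals.*

*(c) If all principal minors of $M$ are nonnegative, in particular if $F$ is monotone, then $\Lambda(F)$ is empty or equals $(0,4)$.*

*Proof.* The inadmissible parameters are the projection of the closed set $\{\det N=0\}\subseteq(0,4)\times\Theta$. Since $\Theta$ is compact, this proves (a).

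For polynomial $F$, the sets $\Theta$ and $\Lambda(F)$ are defined by first-order formulas over the reals. By the Tarski–Seidenberg theorem [9], $\Lambda(F)$ is a finite union of points and intervals. Together with (a), this gives (b).

For (c), expand

$$\det N(\tau)=\sum_{I\subseteq\{1,\dots,n\}}\det M_{II}\prod_{i\notin I}(1+\tau_i)\prod_{i\in I}(1-\tau_i).$$

All terms are nonnegative, so whether the sum vanishes depends only on which $\tau_i$ equal $1$ or $-1$. By Lemma 2.1(c), this does not depend on $\lambda$. $\square$

## 3 Algorithm and convergence theory

Fix a vector $z$ with no zero component. For a point $x$ and a matrix $A$, define

$$B(x,A)=\operatorname{diag}(a_i)+\operatorname{diag}(b_i)A.$$

Here $(a_i,b_i)=\nabla\varphi_\lambda(x_i,F_i(x))$ if the $i$th pair is nonzero, and $(a_i,b_i)=\nabla\varphi_\lambda(z_i,(Az)_i)$ otherwise. The following is the method of [4], with $z$ fixed and the Frobenius norm.

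**Algorithm 1.** Given $\lambda$, $x_0$, $A_0$ and an affine space of matrices $\mathcal S$, repeat the following steps while $\Phi_\lambda(x_k)\neq0$.

1. Set $s_k=-B(x_k,A_k)^{-1}\Phi_\lambda(x_k)$ and $x_{k+1}=x_k+s_k$.
2. Let $A_{k+1}$ be the orthogonal projection of $A_k$ onto $\{A\in\mathcal S:As_k=F(x_{k+1})-F(x_k)\}$.

The full matrix space gives Broyden's good update, and a sparsity pattern gives Schubert's update. We call the algorithm *locally convergent* if, for all $(x_0,A_0)$ near $(x^*,M)$, it is well defined and stops at or converges to $x^*$.

### 3.1 Local assumptions

**A1.** $F'$ is Lipschitz continuous near $x^*$, with constant $\gamma$.

**A2.** $F'(x)\in\mathcal S$ for all $x$ near $x^*$.

### 3.2 A local convergence theory

Part (a) below follows the classical bounded deterioration argument [10], [11]. Related results for complementarity problems appear in [12], [13]. We include it, with a converse, to identify the role of $\Lambda(F)$.

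**Theorem 3.1.** *Under A1 and A2, Algorithm 1 is locally convergent if and only if $\lambda\in\Lambda(F)$. More precisely:*

*(a) If $\lambda\in\Lambda(F)$, then $x^*$ is an isolated solution and the local convergence is superlinear.*

*(b) Suppose that $\lambda\notin\Lambda(F)$ and $x^*$ is isolated. Every neighborhood of $(x^*,M)$ contains a pair $(x_0,A_0)$ with $\Phi_\lambda(x_0)\ne0$ and $B(x_0,A_0)$ singular. For every $L>0$, it also contains a nonempty open set of pairs for which $x_1$ is defined and $\|x_1-x^*\|>L$.*

*Proof.* If $x^*$ is not isolated, the algorithm stops when started at a nearby solution, so it is not locally convergent. It therefore suffices to prove (a) and (b).

(a) The matrix $B(x,F'(x))$ is the limit of $\Phi_\lambda'(x+tz)$ as $t\downarrow0$. Its distance to $\partial_B\Phi_\lambda(x^*)$ thus tends to zero as $x\to x^*$. Since no $z_i$ vanishes, $B(x,A)-B(x,F'(x))\to0$ as $(x,A)\to(x^*,M)$. Hence $B(x,A)^{-1}$ exists and is bounded near $(x^*,M)$.

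Put $e=x-x^*$. For $i\in\beta$, Euler's identity shows that the $i$th component of $\Phi_\lambda(x)-B(x,A)e$ is $b_i(F_i(x)-(Ae)_i)$. For $i\notin\beta$, the function $[\Phi_\lambda]_i$ has a Lipschitz gradient near $x^*$. In both cases the component is $O(\|(A-M)e\|+\|e\|^2)$. Taking $A=M$ shows that $x^*$ is isolated. With $e_k=x_k-x^*$, we also obtain a constant $C$ such that

$$\|e_{k+1}\|\le C\big(\|(A_k-M)e_k\|+\|e_k\|^2\big) \tag{6}$$

whenever $(x_k,A_k)$ is near $(x^*,M)$.

The matrix $J_k=\int_0^1F'(x_k+ts_k)\,dt$ lies in the affine set of Step 2. Therefore

$$\|A_{k+1}-J_k\|^2+\|A_{k+1}-A_k\|^2=\|A_k-J_k\|^2. \tag{7}$$

If $\|e_{k+1}\|\le\|e_k\|$, then $\|J_k-M\|\le\gamma\|e_k\|$, and so $\|A_{k+1}-M\|\le\|A_k-M\|+2\gamma\|e_k\|$. For sufficiently small initial errors, induction gives $\|e_{k+1}\|\le\|e_k\|/2$ and $C\|A_k-M\|\le1/2$ for all $k$.

By (7), $\|A_{k+1}-A_k\|^2\le\|A_k-M\|^2-\|A_{k+1}-M\|^2+O(\|e_k\|)$. Summing shows that $A_{k+1}-A_k\to0$. Hence

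$$(A_k-M)s_k=(A_k-A_{k+1})s_k+(J_k-M)s_k=o(\|e_k\|).$$

Substituting $e_k=e_{k+1}-s_k$ in (6) gives $\|e_{k+1}\|\le\frac12\|e_{k+1}\|+o(\|e_k\|)$.

(b) Choose $x^j\in\mathcal D\setminus\{x^*\}$ with $x^j\to x^*$ and

$$H^j=B(x^j,M)\to H=\operatorname{diag}(a_i)+\operatorname{diag}(b_i)M,$$

where the coefficients $a_i^j,b_i^j$ converge to $a_i,b_i$ and $H$ is singular. By density we may assume that $x^j$ has no zero component, so that all $b_i^j\ne0$. Take $v$ with $Hv=0$ and $\|v\|>L$. Let $r^j$ be either $0$ or $-\Phi_\lambda(x^j)$.

Put $I=\{i:b_i=0\}$. The block $H_{II}$ is diagonal and nonsingular. We can therefore change the components of $v$ in $I$ to obtain $v^j\to v$ with $(H^jv^j-r^j)_I=0$. Define

$$A^j=M-\operatorname{diag}(b_i^j)^{-1}\,\frac{(H^jv^j-r^j)(v^j)^T}{\|v^j\|^2}.$$

Then $A^j\to M$ and $B(x^j,A^j)v^j=r^j$. The choice $r^j=0$ gives singular matrices.

For the other choice, $r^j\neq0$ for large $j$. Nonsingular matrices are dense among those that map $v^j$ to $r^j$, and $A\mapsto B(x^j,A)$ is an affine bijection. So we can perturb $A^j$ slightly to make $B(x^j,A^j)$ nonsingular while keeping this relation. The next iterate is then $x^j+v^j\to x^*+v$. Continuity of $B$ on $\mathcal D\times\mathbb R^{n\times n}$ gives the open set. $\square$

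Part (b) concerns only the first step, so it applies to every rule for updating $A_k$.

## 4 Admissible sets of linear problems

The construction has two ingredients. Lemma 2.1(d) lets us write rational functions of $\kappa$ as combinations of values of $T_\kappa$. Additional degenerate indices then prevent singularity unless the arguments of $T_\kappa$ lie in prescribed intervals.

**Lemma 4.1.** *Let $P$ be a real polynomial of degree at most $d$, where $d\ge1$. Put $m=2d$ and $Q(\kappa)=\prod_{j=2}^{d+1}(1+j^2\kappa)$. There are real numbers $c_0,\dots,c_m$ and $p_i<q_i$ such that, for every $\kappa\in(0,1)$,*

$$\min\Big\{c_0+\sum_{i=1}^mc_iT_\kappa(s_i):\ p_i\le s_i\le q_i\Big\}=\frac{P(\kappa)}{Q(\kappa)}. \tag{8}$$

*Proof.* By partial fractions, $P/Q$ is a linear combination of $1$ and the functions

$$\frac1{1+j^2\kappa}=1-\frac j2\big(T_\kappa(j)-T_\kappa(-j)\big),\qquad j=2,\dots,d+1.$$

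Thus $P/Q=c_0+\sum_i c_iT_\kappa(t_i)$, where the $t_i$ are $\pm2,\dots,\pm(d+1)$.

By Lemma 2.1(b), $T_\kappa$ is monotone on $[t_i-\frac12,t_i+\frac12]$, in a direction independent of $\kappa$. Let $[p_i,q_i]$ be a half of this interval on which $c_iT_\kappa$ is smallest at $t_i$. $\square$

**Theorem 4.1.** *For every real polynomial $P$ of degree at most $d$, where $d\ge1$, there is a linear complementarity problem in $6d+3$ variables with a solution at which*

$$\Lambda(F)=\{\lambda\in(0,4):P(\lambda/4)>0\}.$$

*Consequently, the admissible sets of linear problems are exactly the finite unions of open subintervals of $(0,4)$, including the empty union.*

*Proof.* **The problem.** Take the numbers of Lemma 4.1. Choose $\varepsilon>0$ and $K$ so that

$$\varepsilon\big(1+\max_i\{|p_i|,|q_i|\}\big)\le\tfrac12,\qquad g_0:=\tfrac K2-\sum_{i=0}^m|c_i|>0.$$

Write the unknown as $(x_1,\dots,x_m,\ u_0,\dots,u_{2m},\ 1+y,\ 1+w)$. Define the linear forms

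$$\sigma_i=2x_i+y,\qquad \ell_0=-w,\qquad \ell_{2i-1}=w+\varepsilon(\sigma_i-p_iy),\qquad \ell_{2i}=w+\varepsilon(q_iy-\sigma_i).$$

In the same order as the unknowns, the components of $F$ are

$$x_i+y,\qquad u_j+\ell_j,\qquad w-y,\qquad c_0y+\sum_{i=1}^mc_i\sigma_i+2K\Big(u_0-\sum_{j=1}^{2m}u_j\Big). \tag{9}$$

The point $x^*=(0,\dots,0,1,1)$ is a solution, and all indices except the last two are degenerate. The pair belonging to $x_i$ has $(\delta,\sigma)=(y,\sigma_i)$, and we denote its value of (3) by $\tau_i$. The pair belonging to $u_j$ has $(\delta,\sigma)=(\ell_j,2u_j+\ell_j)$, and we denote its value by $\tau_j'$.

**The singular matrices.** Use the same letters $x_i,u_j,y,w$ for the components of a kernel vector. Equations (4) and the second-to-last row give

$$\sigma_i=\tau_iy,\qquad 2u_j=-(1-\tau_j')\ell_j,\qquad w=y.$$

If $y=0$, the whole vector vanishes. If $y=1$, then $\ell_0=-1$, and the other $\ell_j$ take the values

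$$\mu_{2i-1}=1+\varepsilon(\tau_i-p_i),\qquad \mu_{2i}=1+\varepsilon(q_i-\tau_i).$$

These values are at least $1/2$. Put $\mu_0=1$. The last row of (9) shows that $N(\tau)$ is singular exactly when

$$g=c_0+\sum_{i=1}^mc_i\tau_i+K\sum_{j=0}^{2m}(1-\tau_j')\,\mu_j \tag{10}$$

vanishes.

**The values of $g$ near $x^*$.** Now evaluate (10) at a point of $\mathcal D$. If some $\ell_j\le0$ at that point, then $\tau_j'\le0$, and hence $g\ge g_0$.

The remaining points lie in the open convex cone

$$\mathcal C=\{\ell_j>0\text{ for all }j\},$$

whose vertex is $x^*$. On $\mathcal C$ we have $w<0$, and so $p_iy<\sigma_i<q_iy$. It follows that $y>0$ and $\tau_i=T_\kappa(\sigma_i/y)$, with $\sigma_i/y\in(p_i,q_i)$. By (8), $g\ge P(\kappa)/Q(\kappa)$ on $\mathcal C$. Therefore (5) shows that $\lambda$ is admissible when $P(\kappa)>0$.

Conversely, take $y=1$, any $\sigma_i\in(p_i,q_i)$, and $w<0$ sufficiently small in absolute value. This gives a point of $\mathcal C$ for every $u$. The choice $u=0$ gives $\tau_j'=1$ for all $j$. Hence

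$$\inf_{\mathcal C}g=P(\kappa)/Q(\kappa).$$

Letting $u_0\to\infty$ instead gives $\tau_0'\to0$, so $g$ also takes positive values on $\mathcal C$.

If $P(\kappa)\le0$, connectedness now yields $\inf_{\mathcal C}|g|=0$. The function $g$ is constant along the rays of $\mathcal C$, and near $x^*$ this cone lies in $\mathcal D$. By (5), $\lambda$ is not admissible.

**The classification.** The complement in $(0,4)$ of a finite union of open intervals has the form $(0,4)\cap\bigcup_l[\xi_l,\zeta_l]$. Here the closed intervals are finitely many and disjoint, and some may be single points. Take

$$P(\kappa)=\prod_l(4\kappa-\xi_l)(4\kappa-\zeta_l).$$

Proposition 2.1(b) gives the converse. $\square$

## 5 Admissible sets of smooth problems

For smooth problems we keep the dimension and the matrix $M$ fixed. We therefore need a combination of values of $T_\kappa$ with fixed coefficients and a movable double zero.

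**Lemma 5.1.** *For each $\rho\in(0,1)$ there are real numbers $s_1,s_2,s_3$ such that the function*

$$G_\rho(\kappa)=\sum_{i=1}^3\big(\tau_\kappa(1,s_i)+\tau_\kappa(-1,-s_i)\big)$$

*satisfies*

$$\frac{\kappa(\kappa-\rho)^2}{256}\le G_\rho(\kappa)\le\frac{2(\kappa-\rho)^2}{\kappa^2},\qquad 0<\kappa<1. \tag{11}$$

*Proof.* The polynomial $t^3-t^2-3\rho t+\rho/3$ is positive at $0$ and negative at $1/3$. It thus has three nonzero real roots $r_1,r_2,r_3$. Their elementary symmetric functions are $E_1=1$, $E_2=-3\rho$ and $E_3=-\rho/3$.

Put $s_i=1/r_i$. By Lemma 2.1(d),

$$G_\rho(\kappa)=2\kappa\sum_{i=1}^3\frac{r_i}{r_i^2+\kappa}
=2\kappa\,\frac{E_1\kappa^2+(E_1E_2-3E_3)\kappa+E_2E_3}{\prod_i(r_i^2+\kappa)}
=\frac{2\kappa(\kappa-\rho)^2}{\prod_i(r_i^2+\kappa)}.$$

Since $\sum_i r_i^2=1+6\rho<7$, the denominator lies between $\kappa^3$ and $8^3$. $\square$

In $\mathbb R^{10}$ let $x^*=(0,\dots,0,1,1)$. Put

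$$y=x_9-1,\quad w=x_{10}-1,\quad U=x_1+x_2+x_3-x_4-x_5-x_6,\quad V=x_7-x_8,$$

and define

$$f_0(x)=\frac12\sum_{i=1}^8x_i^2+yU+wV+\frac{11}2y^2+2yw+\frac54w^2. \tag{12}$$

In the Hessian of $f_0$, the Schur complement of the leading $8\times8$ identity block is $\begin{pmatrix}5&2\\2&1/2\end{pmatrix}$. Thus the Hessian has exactly one negative eigenvalue. By Proposition 2.1(c), a positive semidefinite Hessian could not serve in the next theorem.

**Theorem 5.1.** *For every open set $\Omega\subseteq(0,4)$ there is $f\in C^\infty(\mathbb R^{10})$, with the same Taylor series as $f_0$ at $x^*$, such that:*

*(a) $f(x)-f(x^*)\ge\|x-x^*\|^2/36$ for all $x\ge0$;*

*(b) the map $F=\nabla f$ satisfies $\Lambda(F)=\Omega$ and $\Lambda_0(F)=(0,4)$ at $x^*$.*

*Consequently, the admissible sets of $C^\infty$ problems are exactly the open subsets of $(0,4)$.*

*Proof.* We seek $f$ in the form

$$f(x)=f_0(x)-x_7\,\eta(x_1,\dots,x_6,y), \tag{13}$$

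where $\eta\ge0$ is smooth, all its derivatives vanish at the origin, and $\|\nabla\eta\|\le1/18$. Then $F(x^*)=0$, $\beta=\{1,\dots,8\}$, and $M$ is the Hessian of $f_0$.

**Growth.** For $x\ge0$ we have $U^2\le3\sum_{i\le6}x_i^2$ and $V^2\le x_7^2+x_8^2$. Also,

$$|yU|\le\tfrac1{12}U^2+3y^2,\qquad |wV|\le\tfrac13V^2+\tfrac34w^2,\qquad 2|yw|\le\tfrac94y^2+\tfrac49w^2.$$

These inequalities give $f_0(x)\ge\|x-x^*\|^2/18$. Since $|x_7\eta|\le\|x-x^*\|^2/36$, part (a) follows.

**The singular matrices.** For a kernel vector, again written with the same letters, equations (4) give

$$U=-\tfrac12\Big(6-\sum_{i\le6}\tau_i\Big)y,\qquad V=-\tfrac12(2-\tau_7-\tau_8)\,w.$$

They also show that the vector vanishes if $y=w=0$. The last two rows read

$$U+11y+2w=0,\qquad V+2y+\tfrac52w=0.$$

Hence $N(\tau)$ is singular exactly when

$$g=\Big(16+\sum_{i\le6}\tau_i\Big)(3+\tau_7+\tau_8)-16$$

vanishes. This function has two properties:

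$$g\ge\sum_{i\le6}\tau_i,\quad\text{with equality if }\tau_7=\tau_8=-1; \tag{14}$$

$$g\ge4\quad\text{if }\tau_7\ge0\text{ or }\tau_8\ge0. \tag{15}$$

At a point $x$, the seventh and eighth pairs have $\delta_7=w-\eta$ and $\delta_8=-w$. Wherever $\eta=0$, one of these numbers is nonnegative, so (15) applies. Taking $\eta\equiv0$ proves that $\Lambda_0(F)=(0,4)$, and also settles the case $\Omega=(0,4)$.

**Choice of $\eta$.** Otherwise let

$$\mathcal E=\{\lambda/4:\lambda\in(0,4)\setminus\Omega\}.$$

Choose a sequence $\rho_j\in\mathcal E$ that has every point of $\mathcal E$ as a subsequential limit. Let $s^j\in\mathbb R^3$ be the vector given by Lemma 5.1 for $\rho_j$. With $\mathbf 1=(1,1,1)$, put

$$X_j=y_j\Big(\frac{s^j-\mathbf 1}2,\ -\frac{s^j-\mathbf 1}2,\ 1\Big)\in\mathbb R^7,$$

where $y_j>0$ is chosen so that $\|X_j\|=2^{-j}$. Let $O_j$ be the open ball about $X_j$ of radius $\min\{2^{-j-2},y_j/j\}$. The closures of these balls are disjoint and miss the origin.

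Take a smooth function $\eta_j$ that is positive on $O_j$ and zero elsewhere. Scale it so that its derivatives of order at most $j$ are bounded by $2^{-j}$, and so that

$$\|\nabla\eta_j\|\le\min\{y_j/j,\ 1/18\}.$$

The series $\eta=\sum_j\eta_j$ converges together with all its derivatives. Its sum has the properties required in (13).

Suppose that $(x_1,\dots,x_6,y)\in O_j$ and $|x_7|\le1$. The first six components of $F$ are $x_i\pm y-x_7\partial_i\eta$, with the plus sign for $i\le3$. For $i=1,2,3$, the $i$th and $(i+3)$th pairs therefore satisfy

$$\frac{(\delta_i,\sigma_i)}{y_j}=(1,s_i^j)+O(1/j),\qquad \frac{(\delta_{i+3},\sigma_{i+3})}{y_j}=(-1,-s_i^j)+O(1/j),$$

with absolute constants. For fixed $\kappa$, homogeneity makes $\tau_\kappa$ Lipschitz continuous outside any ball about the origin. Thus, for large $j$,

$$\sum_{i\le6}\tau_i(x)=G_{\rho_j}(\kappa)+O(1/j), \tag{16}$$

where the constant depends only on $\kappa$.

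**The admissible set.** Let $\lambda\in\Omega$, so that $\operatorname{dist}(\kappa,\mathcal E)>0$. Consider points of $\mathcal D$ tending to $x^*$. At those where $\eta=0$, we have $g\ge4$. The others lie over balls $O_j$ with $j\to\infty$. For them, (11), (14) and (16) give

$$\liminf g\ge\frac{\kappa\operatorname{dist}(\kappa,\mathcal E)^2}{256}>0.$$

By (5), $\lambda\in\Lambda(F)$.

Now let $\lambda\notin\Omega$, and pass to a subsequence with $\rho_j\to\kappa$. Consider the points defined by

$$(x_1,\dots,x_6,y)=X_j,\qquad x_7=x_8=w=\tfrac12\eta(X_j)>0.$$

They tend to $x^*$ and belong to $\mathcal D$ for large $j$. At these points $F_7=F_8=0$, so $\tau_7=\tau_8=-1$. By (11), (14) and (16),

$$g=G_{\rho_j}(\kappa)+O(1/j)\to0.$$

Hence $\lambda\notin\Lambda(F)$. This proves (b), and Proposition 2.1(a) completes the classification. $\square$

**Corollary 5.1.** *A pair $(\Omega,\Omega_0)$ of subsets of $(0,4)$ equals $(\Lambda(F),\Lambda_0(F))$ for some $C^\infty$ problem and solution if and only if $\Omega$ is open, $\Omega_0$ is a finite union of open intervals, and $\Omega\subseteq\Omega_0$.*

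*Proof.* Necessity was shown in Section 2. For sufficiency, take the direct sum of the problem of Theorem 4.1 for $\Omega_0$ and that of Theorem 5.1 for $\Omega$. The limiting Jacobians of a direct sum are all the block diagonal matrices formed from those of the summands. The admissible sets therefore intersect. $\square$

**Remark 5.1.** Theorems 3.1 and 5.1 of [4] assert local convergence under a hypothesis on $\mathcal Z_*$ alone. For affine $F$, the uniform bound on inverses used there is exactly the right condition. For nonlinear $F$, it must be replaced by $\lambda\in\Lambda(F)$. Indeed, with $\Omega=\emptyset$ in Theorem 5.1, that bound holds for every $\lambda$, yet Algorithm 1 is locally convergent for none. The proof in [4] uses Lipschitz continuity of $\nabla\varphi_\lambda$. This fails near the origin, because the gradient is nonconstant and homogeneous of degree zero.

## 6 Some examples

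We first make Theorem 4.1 explicit for $P(\kappa)=(2\kappa-1)^2$. The identity behind Lemma 4.1 is

$$\frac{(2\kappa-1)^2}{(1+4\kappa)(1+9\kappa)}=1+\frac95\big(T_\kappa(2)-T_\kappa(-2)\big)-\frac{121}{30}\big(T_\kappa(3)-T_\kappa(-3)\big).$$

In (9) we may therefore take $\varepsilon=1/9$, $K=26$ and

$$(c_0,\dots,c_4)=\Big(1,\ \tfrac95,\ -\tfrac95,\ -\tfrac{121}{30},\ \tfrac{121}{30}\Big),$$

with the intervals $[p_i,q_i]$ equal to

$$[\tfrac32,2],\qquad[-\tfrac52,-2],\qquad[3,\tfrac72],\qquad[-3,-\tfrac52].$$

This is a linear problem with rational data in 15 variables. Algorithm 1 is locally and superlinearly convergent for every $\lambda\neq2$. It is not locally convergent for the Fischer–Burmeister function.

Table 1 lists this and other consequences of the main theorems.

| Parameters giving local convergence | Problem | $n$ |
|---|---|---|
| All $\lambda\ne2$ | Linear, $P=(2\kappa-1)^2$ | 15 |
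| Any prescribed interval $(\lambda_1,\lambda_2)$ | Linear, $P=(4\kappa-\lambda_1)(\lambda_2-4\kappa)$ | 15 |
| All except the grid $0.001,0.002,\dots,3.999$ used in [4] | Smooth minimization | 10 |
| The complement of any Cantor set in $(0,4)$ | Smooth minimization | 10 |

Table 1: Some admissible sets.

Cantor sets can have measure arbitrarily close to $4$. The admissible parameters can thus be dense, while a uniformly chosen parameter is inadmissible with probability arbitrarily close to one.

## 7 Conclusions

At a degenerate solution of a nonmonotone problem, the Kanzow–Kleinmichel parameter can decide whether a least change secant method is locally convergent. The set of good parameters can be any finite union of open intervals for linear problems, and any open set for smooth ones. In the smooth case, even the full Taylor series at a global minimizer with quadratic growth need not give any information about this set.

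Our negative results concern convergence from a whole neighborhood of $(x^*,F'(x^*))$. They do not say that a typical run with an inadmissible parameter fails. Theorem 3.1(a) covers Frobenius projections of $A_k$, and so does not include Broyden's inverse update.

Two questions remain open. The matrix in Theorem 4.1 is not symmetric, and we have not determined which sets occur for quadratic minimization. We also do not know the smallest dimension in which every open set occurs.
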